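\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\newtheorem*{rk}{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\La}{\Lambda}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Rse}{R^{\rm se}}
\newcommand{\Ror}{R^{\rm or}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Ent}{Ent}

\title{The Sharp Gap Between Statistical Estimation\\
and Optimal Recovery over Convex Model Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
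\maketitle

\begin{abstract}
A linear quantity of interest with values in an $n$-dimensional normed space is to be
estimated from linear observations with Gaussian errors, the unknown object belonging to a
convex model set. Statistical Estimation minimizes the supremum of the expected error.
Foucart and Paouris proposed to minimize the expected supremum instead, as being closer to
Optimal Recovery. For $n=1$, a theorem of Donoho implies that the two optimal values are
comparable. We determine their largest ratio for every $n$, over all convex model sets and
any number of observations. Up to absolute constants, it is $n^{1/4}$ for the Euclidean norm
and $n^{1/3}/(\log n)^{1/6}$ for the worst norm. The same orders give the largest gap between
Statistical Estimation and deterministic Optimal Recovery with the best symmetric convex error
set of probability at least $1/2$. In contrast, the optimal expected supremum always agrees
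with this deterministic error up to a factor $O(\log n)$, though not up to an absolute
constant. The main tool is a cotype-like inequality that holds in every finite-dimensional
normed space once a prescribed amount of information is disclosed.
\end{abstract}

\section{Introduction}

This article asks how far the correspondence between Statistical Estimation and Optimal
Recovery extends beyond a single linear functional. An element $f$ of a real vector space $F$
is known through:
\begin{itemize}
\item a model assumption $f\in\cK$, where $\cK\subseteq F$ is nonempty and convex, but need
not be symmetric, closed, or bounded;
\item an observation $y=\La f+e$, where $\La:F\to\bR^m$ is linear and $e\in\bR^m$ is a
standard Gaussian vector. A known invertible covariance matrix can be absorbed into $\La$.
\end{itemize}
The target is $Qf$, where $Q$ is a linear map from $F$ into a normed space $Z$ of finite
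dimension $n$. For $p\in[1,\infty)$, a Borel recovery map $\Delta:\bR^m\to Z$ can be judged by
either of
\begin{align*}
{\rm ge}^{\rm se}_p(\Delta)&=\Big(\sup_{f\in\cK}\bE\|Qf-\Delta(\La f+e)\|^p\Big)^{1/p},\\
{\rm ge}^{\rm or}_p(\Delta)&=\Big(\bE\sup_{f\in\cK}\|Qf-\Delta(\La f+e)\|^p\Big)^{1/p}.
\end{align*}
The first is the usual risk of Statistical Estimation. The second was put forward by Foucart
and Paouris \cite{FP}. It yields one event on which the guarantee holds for all $f\in\cK$,
including an $f$ that depends on the noise. We write $\Rse_p\le\Ror_p$ for the infima of these
errors over all recovery maps, linear or not.

Optimal Recovery proper replaces the randomness by an assumption $e\in\cE$. Call
$\cE\subseteq\bR^m$ \emph{admissible} if it is symmetric, convex, and closed, with
$\bP[e\in\cE]\ge1/2$. Setting $\cS=(\cK-\cK)/2$, define
\[
\rad(\cE)=\sup\{\|Qh\|:\ h\in\cS,\ \La h\in\cE\},
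\qquad
\omega=\inf_{\cE\ {\rm admissible}}\rad(\cE).
\]
It is classical that the smallest worst-case error over $f\in\cK$ and $e\in\cE$ lies between
$\rad(\cE)$ and $2\rad(\cE)$. Thus $\omega$ measures what Optimal Recovery achieves when the
error set is tailored to the problem.

For $n=1$, Donoho's theorem \cite{Don} on the near-optimality of affine estimators makes
$\Rse_1$, $\Ror_1$, and $\omega$ comparable. Applying it to a net of the dual ball of $Z$ bounds
their ratios by $O(\sqrt n)$ in general. Better bounds are known under additional structure.
On a symmetric model set, the two errors of a \emph{linear} recovery map are comparable
\cite[Proposition~4]{FP}. Juditsky and Nemirovski proved that linear maps \cite{JN1} and maps
built from polyhedral error sets \cite{JN2} are statistically optimal up to logarithmic factors
when $\cK$ and the dual ball of $Z$ are spectratopes, a special class of symmetric sets. For
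general convex sets, Neykov \cite{Ney} described $\Rse_2$ through local entropy when
$Q=\La=\Id$ and the norm is Euclidean. None of these results determines how far apart the
three quantities can be in Donoho's setting of an arbitrary convex model set.

We answer this question (Theorem~\ref{ThmMain}). Up to constants depending only on $p$, and
with suprema taken over all $F$, $\cK$, $m$, $\La$, $Q$ as above with $0<\Rse_p<\infty$,
\[
\sup_{Z=\ell_2^n}\frac{\Ror_p}{\Rse_p}\asymp n^{1/4},
\qquad\qquad
\sup_{\dim Z=n}\frac{\Ror_p}{\Rse_p}\asymp\frac{n^{1/3}}{\log^{1/6}(n+1)}.
\]
The same holds with $\omega$ in the numerator. Both orders are attained in a simple problem:
estimating the mean of a probability measure from noisy values of its first and second moments.

We also show (Theorem~\ref{ThmDet}) that $c\,\Ror_1\le\omega\le C\log(n+1)\,\Ror_1$ for every
convex model set, and that $\omega/\Ror_1$ is nevertheless unbounded. This gives a precise
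meaning to the view expressed in \cite{FP}. The expected supremum follows Optimal Recovery up
to a logarithm, whereas the statistical risk can be polynomially smaller.

Some restriction on the noise is needed for bounds that do not involve $m$, even when $n=1$.
Take $F=\cK=Z=\bR$, $Q=\Id$, and $y_i=f+e_i$ with independent $e_i$ uniform on $[-1,1]$. Under
both criteria, the midrange has error of order $1/m$, while linear maps have error at least of
order $1/\sqrt m$. In particular, the constant in the log-concave result \cite[Theorem~10]{FP}
cannot be independent of $m$. Its proof treats a conditional variance as an unconditional one.
This does not affect the Gaussian case, and that result is not used here.

Section~\ref{SecBG} collects standard facts and converts a lower bound on $\omega$ into a
subgaussian distribution on $\cS$. Section~\ref{SecSub} extracts hard finite subproblems of
$\cK$ from such a distribution. Section~\ref{SecMain} proves the main result, and
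Section~\ref{SecDet} compares $\Ror_1$ with $\omega$.

\section{Background Information}
\label{SecBG}

Throughout, $|\cdot|$ is the Euclidean norm, logarithms are natural, and $c,C$ are positive
absolute constants that may change from line to line. A subscript $p$ allows dependence on $p$.

\subsection{Information and convex order}

We write $I(\cdot\,;\cdot)$ for mutual information and $\Ent$ for differential entropy, and we
use the following facts from \cite{CT}. If $N$ is independent of $U$, then
$I(U;U+N)=\Ent(U+N)-\Ent(N)$ when these entropies are finite. If $e$ is independent of $X$,
then $I(X;X+e)\le\bE|X|^2/2$. If $W_1,\dots,W_M$ are independent given $U$, then
$I(U;W_1,\dots,W_M)\le\sum_iI(U;W_i)$. Finally, by Fano's inequality, an index $L$ uniform on
$\{1,\dots,k\}$ is misidentified from $y$ with probability at least $1-(I(L;y)+\log2)/\log k$.

Conditional means are near-optimal predictors in any norm. Indeed, if $V$ is a function of $W$,
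then the triangle and Jensen inequalities give
\begin{equation}\label{CondMean}
\bE\big\|U-\bE[U|W]\big\|\le2\,\bE\|U-V\|.
\end{equation}
The next lemma is a form of the decoupling inequality in \cite{XR}; see also
\cite[Lemma~1]{KC}.

\begin{lem}\label{LemDV}
Let $X\in\bR^m$ be a bounded random vector such that
\begin{equation}\label{SG}
\bE\exp\langle\theta,X\rangle\le a\exp(|\theta|^2/2)\qquad\mbox{for all }\theta\in\bR^m.
\end{equation}
Then $\bE\big|\bE[X|W]\big|^2\le2I(X;W)+2\log a$ for every random variable $W$.
\end{lem}

\begin{proof}
Let $\mu$ be the law of $X$ and $\mu_w$ its law given $W=w$. The variational formula for
relative entropy gives
$\langle\theta,\bE[X|W=w]\rangle\le{\rm KL}(\mu_w\|\mu)+\log a+|\theta|^2/2$.
Take $\theta=\bE[X|W=w]$ and average over $w$.
\end{proof}

For integrable random vectors, $X\le_{\rm cx}Y$ means that $\bE\psi(X)\le\bE\psi(Y)$ for all
real convex functions $\psi$. This order is preserved by independent sums. If $Y$ takes values
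in a compact convex set, then so does $X$.

\subsection{Deterministic observation errors}

The expectation defining ${\rm ge}^{\rm or}_p(\Delta)$ is an outer expectation. That is,
${\rm ge}^{\rm or}_p(\Delta)$ is the infimum of $(\bE\varphi(e)^p)^{1/p}$ over all
\emph{error bounds} for $\Delta$, meaning Borel functions $\varphi:\bR^m\to[0,\infty]$ with
$\|Qf-\Delta(\La f+v)\|\le\varphi(v)$ for all $f\in\cK$ and $v\in\bR^m$. Every error bound
satisfies
\begin{equation}\label{Pair}
\varphi(v)+\varphi(v')\ge2\|Qh\|\qquad\mbox{whenever }h\in\cS\mbox{ and }v-v'=2\La h,
\end{equation}
because writing $2h=f-f'$ with $f,f'\in\cK$ gives $\La f+v'=\La f'+v$.

Let $|\cdot|_\cE$ be the gauge of an admissible set $\cE$. A slab of half-width at most $1/2$
has Gaussian measure less than $1/2$, so $\cE$ contains the centered Euclidean ball of radius
$1/2$. Hence $|\cdot|_\cE$ is $2$-Lipschitz, and $|e|_\cE$ has a median at most $1$. Gaussian
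concentration yields
\begin{equation}\label{Gauge}
\big(\bE|e|_\cE^p\big)^{1/p}\le C\sqrt p.
\end{equation}
The following bound comes from the usual minimum-residual map, compare
\cite[Proposition~2.1]{JN2}.

\begin{lem}\label{LemUp}
For every $p\in[1,\infty)$, one has $\Ror_p\le C\sqrt p\,\omega$.
\end{lem}

\begin{proof}
Fix an admissible $\cE$ and a sequence $(f_j)$ in $\cK$ such that $(\La f_j)$ is dense in
$\La\cK$. Put $\Delta(y)=Qf_j$, where $j$ is the first index with
$|y-\La f_j|_\cE<\inf_i|y-\La f_i|_\cE+1$. If $y=\La f+v$ with $f\in\cK$, then
$h=(f-f_j)/2\in\cS$ satisfies $|\La h|_\cE\le1+|v|_\cE$. Since $h/(1+|v|_\cE)\in\cS$, the error
$2\|Qh\|$ is at most $2(1+|v|_\cE)\rad(\cE)$. We conclude by \eqref{Gauge}.
\end{proof}

\subsection{Subgaussian distributions on the difference set}

\begin{defn}
Let $r\in\bR$, $d>0$, and $a\ge3$. An \emph{$(r,d,a)$-prior} is a symmetric random element $H$,
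with values in the convex hull of finitely many points of $\cS$, such that $X=\La H$ satisfies
\eqref{SG} and
\[
\|QH\|\ge r\qquad\mbox{and}\qquad|\La H|^2\le d\qquad\mbox{almost surely}.
\]
\end{defn}

The separation argument below is the one of Dadush, Garg, Lovett, and Nikolov
\cite[Theorem~2]{DGLN}.

\begin{lem}\label{LemPrior}
If $0<r<\omega$, then a $(3r/4,14n,6)$-prior exists.
\end{lem}

\begin{proof}
By the definition of $\omega$ and by scaling, the set $T=\{\La h:h\in\cS,\ \|Qh\|=r\}$ meets
every admissible set. For $x\in\bR^m$, the function
$g_x(\theta)=\cosh\langle\theta,x\rangle\exp(-|\theta|^2/2)$ belongs to $C_0(\bR^m)$.

Suppose that the convex hull of $\{g_x:x\in T\}$ misses the open convex set $\{g:\sup g<3\}$.
The two sets are then separated by a nonzero finite signed measure $\rho$. The open set
contains all nonpositive functions, so $\rho$ can be taken to be a probability measure, and
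then $\int g_x\,d\rho\ge3$ for all $x\in T$. The set $\cE=\{x:\int g_x\,d\rho\le2\}$ is
symmetric, convex, and closed. As $\bE g_e(\theta)=1$, Markov's inequality shows that it is
admissible. It misses $T$, a contradiction.

Some finite convex combination of the $g_x$ is therefore bounded by $3$. After multiplication
by a random sign, this provides a finitely supported $H\in\cS$ with $\|QH\|=r$ such that
$\La H$ satisfies \eqref{SG} with $a=3$.

The sphere of radius $r$ in $Z$ has an $(r/4)$-net with at most $9^n$ points. Let $W$ be a
point of the net closest to $QH$ and let $H'=\bE[H|W]$. Then $\|QH'\|\ge3r/4$, and $\La H'$
satisfies \eqref{SG} with $a=3$ by Jensen's inequality. Lemma~\ref{LemDV} gives
$\bE|\La H'|^2\le2n\log9+2\log3\le7n$. Condition $H'$ on the event $|\La H'|^2\le14n$, which
has probability at least $1/2$, and multiply it by an independent sign.
\end{proof}

A prior can be shortened by disclosing a little information about it.

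\begin{lem}\label{LemRefine}
Let $H$ be an $(r,d,a)$-prior and let $W$ be a random variable such that
\[
I(H;W)\le b\qquad\mbox{and}\qquad\bE\big\|QH-\bE[QH|W]\big\|\le D.
\]
Then an $(r-4D,\ 8b+8\log a,\ 2a)$-prior exists.
\end{lem}

\begin{proof}
Put $H'=\bE[H|W]$, so that $\La H'$ satisfies \eqref{SG} with the same $a$. By Markov's
inequality and Lemma~\ref{LemDV}, each of the events $\|QH'\|<r-4D$ and
$|\La H'|^2>8b+8\log a$ has probability at most $1/4$. Condition on the complement of their
union and multiply by an independent sign.
\end{proof}

\section{Lower Bounds from Finite Subproblems}
\label{SecSub}

A prior lives on $\cS$, whereas a lower bound on $\Rse_1$ requires points of $\cK$. Each
$h\in\cS$ has a center $f^\circ\in\cK$ with $f^\circ\pm h\in\cK$, but different elements may
have very distant centers. Averaging them costs a factor equal to their number: given
$h_1,\dots,h_k\in\cS$, the average $\bar f$ of their centers satisfies
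\begin{equation}\label{Avg}
\bar f+\frac1k\sum_{i=1}^kt_ih_i\in\cK\qquad\mbox{for all }t\in[-1,1]^k.
\end{equation}
We apply to this cube a version of Assouad's method (Lemmas~\ref{LemCube} and~\ref{LemSum})
and then Fano's method (Lemma~\ref{LemFano}).

\begin{lem}\label{LemCube}
Let $h_1,\dots,h_k\in\cS$, let $A$ be the matrix with columns $\La h_i$, and let
$s_1,\dots,s_k$ be independent uniform signs. Then
\[
\bE\Big\|\sum_{i=1}^ks_iQh_i\Big\|\le C\max\{k,\|A\|_{\rm op}\}\,\Rse_1.
\]
In particular,
\begin{equation}\label{TwoPt}
\|Qh\|\le C\max\{1,|\La h|\}\,\Rse_1\qquad\mbox{for all }h\in\cS.
\end{equation}
\end{lem}

\begin{proof}
Set $\tau=\max\{k,\|A\|_{\rm op}\}$ and $f_s=\bar f+\tau^{-1}\sum_is_ih_i$, which lies in $\cK$
by \eqref{Avg}. Since $AA^\top/\tau^2\preceq\Id$, we can realize $e$ as $A\xi/\tau+e'$, where
$\xi\in\bR^k$ is standard Gaussian, $e'$ is Gaussian, and $s,\xi,e'$ are independent. The
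observation $\La f_s+e$ is then a function of $z=s+\xi$ and $e'$, and $\bE[s_i|z,e']=\tanh z_i$.
By \eqref{CondMean}, every recovery map satisfies
\[
2\tau\,{\rm ge}^{\rm se}_1(\Delta)\ge\bE\Big\|\sum_i(s_i-\tanh z_i)Qh_i\Big\|.
\]
Now $\bE[s_i-\tanh z_i\,|\,s]=c_0s_i$ with $c_0=1-\bE\tanh(1+\xi_1)>0$. Jensen's inequality
finishes the proof.
\end{proof}

\begin{lem}\label{LemSum}
Let $H_1,H_2,\dots$ be independent copies of an $(r,d,a)$-prior with $(\log a)^4\le d$. Then
\[
\bE\Big\|\sum_{i=1}^kQH_i\Big\|\le C\sqrt d\,\Rse_1\qquad\mbox{for every integer }1\le k\le\sqrt d.
\]
\end{lem}

\begin{proof}
Let $A$ have columns $X_i=\La H_i$. By symmetry and Lemma~\ref{LemCube}, it suffices to prove
that $\bE\|A\|_{\rm op}^2\le Cd$. We have $\|A\|_{\rm op}^2\le d+\|G\|_{\rm op}$, where
$G_{ij}=\langle X_i,X_j\rangle$ for $i\ne j$ and $G_{ii}=0$.

For a unit vector $\theta$, \eqref{SG} gives
$\bP[|\langle\theta,X_1\rangle|>t]\le2a\exp(-t^2/2)$. Hence
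$\bE\langle\theta,X_1\rangle^4\le\kappa^2$ with $\kappa=C\log a\le Cd^{1/4}$. It follows that
$\bE G_{ij}^4\le\kappa^2d^2$, and that $\Gamma=\bE X_1X_1^\top$ satisfies
$\|\Gamma\|_{\rm op}\le\kappa$ and $\tr\Gamma\le d$.

Expand $\tr G^4=\sum G_{ij}G_{ji'}G_{i'j'}G_{j'i}$. A term with four distinct indices has mean
$\tr\Gamma^4\le\kappa^3d$. Any other nonzero term has $i=i'$ or $j=j'$. There are at most
$2k^3$ of those, each with mean at most $\kappa^2d^2$ by the Cauchy--Schwarz inequality.
Therefore
\[
\bE\|G\|_{\rm op}^4\le k^4\kappa^3d+2k^3\kappa^2d^2\le Cd^4.\qedhere
\]
\end{proof}

Inequality \eqref{TwoPt} bounds the parameter $r$ of a prior by $C\sqrt d\,\Rse_1$ when
$d\ge1$. The next lemma gains a factor $\sqrt{\log d}$.

\begin{lem}\label{LemFano}
If an $(r,d,a)$-prior exists with $(\log a)^4\le d$ and $d$ larger than an absolute constant,
then
\[
r\le C\sqrt{d/\log d}\;\Rse_1.
\]
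\end{lem}

\begin{proof}
We may assume that $r>0$. Let $H$ be the prior and $k=\lceil3\sqrt{d/\log d}\,\rceil$.

{\em Case 1: $\bP[\|QH-z\|\le r/2]\ge k^{-2}$ for some $z\in Z$ with $\|z\|\ge r$.}
The conditional mean $h\in\cS$ of $H$ on this event has $\|Qh\|\ge r/2$. By Jensen's
inequality, $\exp\langle\theta,\La h\rangle\le k^2a\exp(|\theta|^2/2)$ for all $\theta$, so that
$|\La h|^2\le2\log(k^2a)\le Cd^{1/4}$. Then \eqref{TwoPt} gives $r\le Cd^{1/8}\Rse_1$.

{\em Case 2: there is no such $z$.}
Drawing $k$ independent copies of $H$ and using a union bound, we find $h_1,\dots,h_k\in\cS$
with $|\La h_i|^2\le d$ and $\|Qh_i-Qh_j\|>r/2$ for $i\ne j$. By \eqref{Avg}, the points
$f_i=\bar f+h_i/k$ lie in $\cK$. For $L$ uniform on $\{1,\dots,k\}$ and $d$ large,
\[
I(L;\La f_L+e)\le\frac d{2k^2}\le\frac{\log d}{18}\le\frac{\log k}4 .
\]
By Fano's inequality, $L$ is misidentified with probability at least $1/2$. An estimate within
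$r/(4k)$ of $Qf_L$ identifies $L$, so $\Rse_1\ge r/(8k)$.
\end{proof}

\section{The Main Result}
\label{SecMain}

\begin{thm}\label{ThmMain}
Let $\cK$ be convex, let $e$ be standard Gaussian, let $\dim Z=n$, and let $p\in[1,\infty)$.
Then
\[
\Rse_p\le\Ror_p\le C\sqrt p\,\omega
\qquad\mbox{and}\qquad
\omega\le C\,\frac{n^{1/3}}{\log^{1/6}(n+1)}\,\Rse_1 .
\]
If $Z$ is Euclidean, then moreover $\omega\le Cn^{1/4}\Rse_1$.

Conversely, for every $n$, there are two problems with compact convex model sets and
$0<\Rse_p<\infty$, the first with $Z=\ell_2^n$ and the second with another $n$-dimensional
space, for which respectively
\[
\Ror_1\ge c_p\,n^{1/4}\,\Rse_p
\qquad\mbox{and}\qquad
\Ror_1\ge c_p\,\frac{n^{1/3}}{\log^{1/6}(n+1)}\,\Rse_p .
\]
\end{thm}

The first chain of inequalities follows from Lemma~\ref{LemUp}. The bounds on $\omega$ are
Proposition~\ref{PropUp} below, and the examples are Proposition~\ref{PropLow}.

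In a Euclidean space, a sum of $k$ independent symmetric vectors is about $\sqrt k$ times as
long as each of them, so Lemma~\ref{LemSum} bounds $r$ at once. In a general norm, the sum need
not grow at all. The key lemma restores square-root growth for the part of a random vector that
is left after some information has been disclosed. Roughly, for $k\ge n/b$, disclosing
information $b$ leaves a remainder at most $C\sqrt{n/(bk)}$ times as long as the sum of $k$
copies.

Bounding an entropy increment of a random walk by an average of increments is a familiar device
\cite{KV}. Here the entropy is first maximized under a convex-order constraint, a step suggested
by the log-concave projection of \cite{DSS}. This makes the cost of doubling the number of
steps at most $n\log2$, with no logarithmic loss.

\begin{lem}\label{LemKey}
Let $U$ be a bounded mean-zero random vector in an $n$-dimensional normed space, and let $S_j$
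denote a sum of $j$ independent copies of $U$. For all integers $J,M\ge1$ and all $\delta>0$,
there is a random variable $W$, a function of $U$ and of independent randomness, such that
\[
I(U;W)\le\frac{Mn}J
\qquad\mbox{and}\qquad
\bE\big\|U-\bE[U|W]\big\|\le\frac2M\,\bE\|S_{2JM}\|+\delta .
\]
\end{lem}

\begin{proof}
Let $V$ be uniform on the centered ball of radius $\delta/2$ and independent of everything
else. Define
\[
\Phi(j)=\sup\{\Ent(N):\ N\mbox{ has a density and }N\le_{\rm cx}S_j+V\}.
\]
This number is finite, since $V$ is a competitor and all competitors lie in a fixed bounded set.
Convexity gives $S_{2J}/2\le_{\rm cx}S_J$ and $V/2\le_{\rm cx}V$. Hence
$N\le_{\rm cx}S_{2J}+V$ implies $N/2\le_{\rm cx}S_J+V$, and so
\[
\Phi(2J)\le\Phi(J)+n\log2 .
\]
Some $j\in\{J,\dots,2J-1\}$ therefore satisfies $\Phi(j+1)-\Phi(j)\le(n/J)\log2$. Choose a
competitor $N$ for $\Phi(j)$, independent of $U$, with $\Ent(N)\ge\Phi(j)-(1-\log2)n/J$. Since
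$U+N\le_{\rm cx}S_{j+1}+V$, we obtain
\[
I(U;U+N)=\Ent(U+N)-\Ent(N)\le\Phi(j+1)-\Ent(N)\le n/J .
\]

Let $N_1,\dots,N_M$ be independent copies of $N$, independent of $U$, and set
$W=(U+N_1,\dots,U+N_M)$. Then $I(U;W)\le Mn/J$. The sum of the $N_i$ is dominated in convex
order by the sum of $S_{jM}$ and $M$ copies of $V$. Applying \eqref{CondMean} to the average of
the entries of $W$ gives
\[
\bE\big\|U-\bE[U|W]\big\|\le\frac2M\,\bE\Big\|\sum_{i=1}^MN_i\Big\|
\le\frac2M\,\bE\|S_{jM}\|+\delta .
\]
Finally, $\bE\|S_{jM}\|\le\bE\|S_{2JM}\|$ by Jensen's inequality.
\end{proof}

\begin{prop}\label{PropUp}
Under the assumptions of Theorem~\ref{ThmMain}, one has
$\omega\le Cn^{1/3}\log^{-1/6}(n+1)\,\Rse_1$. If $Z$ is Euclidean, then
$\omega\le Cn^{1/4}\Rse_1$.
\end{prop}

\begin{proof}
Write $R=\Rse_1$. We may assume that $0<R<\infty$, since $R=0$ forces $\omega=0$ by
\eqref{TwoPt}. Fix $0<r<\omega$ and consider the $(3r/4,14n,6)$-prior of Lemma~\ref{LemPrior}.

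{\em The Euclidean case.}
Lemma~\ref{LemSum} applies with $k=\lfloor\sqrt{14n}\rfloor$, because $(\log6)^4\le14$.
Combined with the Khintchine--Kahane inequality, it gives $c\sqrt k\,r\le C\sqrt n\,R$. Thus
$r\le Cn^{1/4}R$.

{\em The general case.}
Inequality \eqref{TwoPt} gives $r\le C\sqrt n\,R$, so we may assume that $n$ is larger than any
given absolute constant. Set
\[
d_*=(n\log n)^{2/3},\qquad d_j=14n\,2^{-j},\qquad a_j=6\cdot2^j,\qquad r_0=3r/4 .
\]
We claim that, as long as $d_j\ge d_*$, an $(r_j,d_j,a_j)$-prior $H$ yields an
$(r_{j+1},d_{j+1},a_{j+1})$-prior with
\begin{equation}\label{Step}
r_{j+1}\ge r_j-C\sqrt n\;d_j^{-1/4}R .
\end{equation}
In this range $a_j\le84n$, so that $(\log a_j)^4\le d_j$ and $8\log a_j\le d_j/4$. Choose
\[
M=\bigg\lfloor\frac{d_j^{3/4}}{\sqrt{128n}}\bigg\rfloor,
\qquad
J=\bigg\lceil\frac{32Mn}{d_j}\bigg\rceil .
\]
We have $M\ge1$ because $d_j^{3/2}\ge n\log n$, and $J\le64Mn/d_j$ because $d_j\le14n$.
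Consequently $Mn/J\le d_j/32$ and $2JM\le128M^2n/d_j\le\sqrt{d_j}$. Apply Lemma~\ref{LemKey} to
$U=QH$ with $\delta=R$, the additional randomness being independent of $H$. Together with
Lemma~\ref{LemSum}, it provides $W$ such that
\[
I(H;W)\le\frac{d_j}{32},
\qquad
\bE\big\|QH-\bE[QH|W]\big\|\le C\frac{\sqrt{d_j}}M\,R\le C\sqrt n\;d_j^{-1/4}R .
\]
Lemma~\ref{LemRefine} now proves the claim.

Stop at the first index $j$ with $d_j<d_*$. We then have an $(r_j,d_*,168n)$-prior, to which
Lemma~\ref{LemFano} applies. The losses in \eqref{Step} form a geometric progression, so
\[
\frac{3r}4\le C\bigg(\frac{\sqrt n}{d_*^{1/4}}+\sqrt{\frac{d_*}{\log d_*}}\bigg)R
\le C\,\frac{n^{1/3}}{(\log n)^{1/6}}\,R .
\]
In both cases, it remains to let $r$ increase to $\omega$.
\end{proof}

We turn to the examples. For $d\ge1$, take $F=\bR^n\times\bR^{n\times n}$, $m=n+n^2$, and
\begin{equation}\label{Model}
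\begin{gathered}
\cK=\{(x,\Sigma):\ \Sigma=\Sigma^\top,\ xx^\top\preceq\Sigma,\ \tr\Sigma\le d\},\\
\La(x,\Sigma)=(x,n\Sigma),\qquad Q(x,\Sigma)=x .
\end{gathered}
\end{equation}
This compact convex set consists of the first and second moments of the probability measures
$\mu$ on $\bR^n$ with $\int|t|^2d\mu(t)\le d$. For a fixed object, the second moments tell the
statistician in which few directions $x$ can be large. An object that depends on the noise can
place these directions where the noise is large.

\begin{prop}\label{PropLow}
Consider problem \eqref{Model} and let $p\in[1,\infty)$.
\begin{itemize}
\item[(i)] If $d=4n$ and $Z=\ell_2^n$, then $\Ror_1\ge c\sqrt n$ and $\Rse_p\le C_p\,n^{1/4}$.
\item[(ii)] If $d=(n\log n)^{2/3}$ and $n$ is larger than an absolute constant, then there is a
norm on $\bR^n$, independent of $p$, for which $\Ror_1\ge\sqrt d/8$ and
$\Rse_p\le C_p\sqrt{\log n}$.
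\end{itemize}
\end{prop}

In both cases $\Rse_p>0$ by \eqref{TwoPt}. For bounded $n$, example (i) also serves as the
second example of Theorem~\ref{ThmMain}. So this proposition completes the proof of the theorem.

\begin{proof}
Write $e=(e_1,e_2)$, $y_1=x+e_1$, and $y_2=n\Sigma+e_2$. When $|x|^2\le d$, both
$(\pm x,xx^\top)$ belong to $\cK$. By \eqref{Pair}, every error bound then satisfies
\begin{equation}\label{Pair2}
\varphi(w+x,v_2)+\varphi(w-x,v_2)\ge2\|x\|\qquad\mbox{for all }w\mbox{ and }v_2 .
\end{equation}

For the statistical upper bounds, fix $(x,\Sigma)\in\cK$. Let $\widehat\Sigma$ be the Frobenius
projection of $y_2/n$ onto the positive semidefinite matrices of trace at most $d$. Then
$\eta=\|\widehat\Sigma-\Sigma\|_{\rm op}\le|e_2|/n$ has $L_p$-norm at most $C_p$. Let $\Pi$ be
the spectral projector of $\widehat\Sigma$ for the eigenvalues larger than $\sqrt d$. Its rank
is at most $\sqrt d$ and it is independent of $e_1$, so $|\Pi e_1|$ has $L_p$-norm at most
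$C_p\,d^{1/4}$. Let $B$ be obtained from $\widehat\Sigma$ by lowering these eigenvalues to
$\sqrt d$. It belongs to
\[
\cB=\{B:\ 0\preceq B\preceq\sqrt d\,\Id,\ \tr B\le d\}.
\]
Since $xx^\top\preceq\widehat\Sigma+\eta\,\Id$, every $u\in\bR^n$ satisfies
\begin{equation}\label{BV}
\langle u,x-\Pi x\rangle^2\le\langle u,Bu\rangle+\eta|u|^2,
\qquad
|\Pi u|^2\le\langle u,Bu\rangle/\sqrt d .
\end{equation}

{\em Proof of (i).}
By \eqref{BV}, $|x-\Pi y_1|^2\le\sqrt d+\eta+|\Pi e_1|^2$, so $\Rse_p\le C_p\,n^{1/4}$. Using
\eqref{Pair2} with $w=0$, $x=e_1$, and $v_2=e_2$ gives
$\bE\varphi(e)\ge\bE\big[|e_1|\mathbf 1_{\{|e_1|^2\le4n\}}\big]\ge c\sqrt n$.

{\em Proof of (ii): choice of the norm.}
Let $N=\lceil\exp(d)\rceil$ and $\beta=\sqrt{d/(4n)}$. We claim that there exist
$g_1,\dots,g_N\in\bR^n$ spanning $\bR^n$ such that, with $u_i=g_i/\sqrt n$:
\begin{itemize}
\item[(a)] $1/2\le|u_i|^2\le2$ for all $i$;
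\item[(b)] for every $B\in\cB$, at most $n^2$ indices satisfy
$\langle u_i,Bu_i\rangle>17\log n$;
\item[(c)] if $L$ is uniform on $\{1,\dots,N\}$ and $\xi$ is an independent standard Gaussian
vector, then $\sqrt{1-\beta^2}\,\xi+\beta g_L$ is within total variation distance $1/4$ of
$\xi$.
\end{itemize}
Take the $g_i$ independent and standard Gaussian. They span $\bR^n$ almost surely, and we check
that each property holds with probability tending to $1$. For (a), this follows from Gaussian
concentration, since $\log N=o(n)$.

For (b), fix $B\in\cB$. As $(1-2s)^{-1/2}\le\exp(2s)$ for $0\le s\le1/4$,
\[
\bE\exp\Big(\frac{\langle g_i,Bg_i\rangle}{4\sqrt d}\Big)
\le\exp\Big(\frac{\tr B}{2\sqrt d}\Big)\le\exp(\sqrt d/2).
\]
Since $d^{3/2}=n\log n$, Markov's inequality gives
$\bP[\langle u_i,Bu_i\rangle>16\log n]\le\exp(-3d)$. The set $\cB$ has a $1$-net in operator
norm with at most $(1+2\sqrt d)^{n^2}$ elements. The probability that the threshold $16\log n$
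is exceeded by $n^2$ indices for some element of the net is thus at most
\[
\big((1+2\sqrt d)\,N\exp(-3d)\big)^{n^2}\longrightarrow0 .
\]
Under (a), passing from the net to $\cB$ changes $\langle u_i,Bu_i\rangle$ by at most
$2\le\log n$.

For (c), let $\ell_g$ be the density of $\sqrt{1-\beta^2}\,\xi+\beta g$ relative to the law of
$\xi$. For a standard Gaussian $g$, one has $\bE_g\ell_g(z)=1$ for all $z$, and a Gaussian
integral gives $\bE_g\bE_\xi\,\ell_g(\xi)^2=(1-\beta^2)^{-n}\le\exp(d/2)$. Hence
\[
\bE\Big(\frac1N\sum_{i=1}^N\ell_{g_i}(\xi)-1\Big)^2\le\frac{\exp(d/2)}N\longrightarrow0 ,
\]
which implies (c). This is the second-moment form of Wyner's soft covering argument \cite{Wyn}.

Fix vectors satisfying (a)--(c) and define $\|z\|=\max_i|\langle u_i,z\rangle|$.

{\em Proof of (ii): the expected supremum.}
By (a), the vector $x=\beta g_L$ satisfies $|x|^2\le d$ and
$\|x\|\ge\langle u_L,x\rangle\ge\sqrt d/4$. Let $e_2$ be independent of $(L,\xi)$. By (c) and
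symmetry, both $e^\pm=(\sqrt{1-\beta^2}\,\xi\pm x,\,e_2)$ are within total variation distance
$1/4$ of $e$. Given an error bound $\varphi$, put $\tilde\varphi=\min\{\varphi,\sqrt d/2\}$.
Then \eqref{Pair2} gives $\tilde\varphi(e^+)+\tilde\varphi(e^-)\ge\sqrt d/2$, whence
\[
\bE\varphi(e)\ge\frac{\sqrt d}4-\frac14\cdot\frac{\sqrt d}2=\frac{\sqrt d}8 .
\]

{\em Proof of (ii): the statistical risk.}
Call an index $i$ exceptional if $\langle u_i,Bu_i\rangle>17\log n$, where $B$ is the matrix
computed from $y_2$. Estimate $\langle u_i,x\rangle$ by $z_i=\langle u_i,y_1\rangle$ if $i$ is
exceptional, and by $z_i=\langle u_i,\Pi y_1\rangle$ otherwise.

The exceptional set has at most $n^2$ elements and is independent of $e_1$. The largest error
$|\langle u_i,e_1\rangle|$ on this set therefore has $L_p$-norm at most $C_p\sqrt{\log n}$. For
all other indices simultaneously, \eqref{BV} yields
\[
|z_i-\langle u_i,x\rangle|
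\le|\langle u_i,x-\Pi x\rangle|+|\Pi u_i|\,|\Pi e_1|
\le\sqrt{17\log n+2\eta}+\sqrt{17\log n}\;\frac{|\Pi e_1|}{d^{1/4}} .
\]
Thus $\zeta=\max_i|z_i-\langle u_i,x\rangle|$ has $L_p$-norm at most $C_p\sqrt{\log n}$. Let
$\Delta(y)$ be the first vector $\hat x$, in a fixed enumeration of $\mathbb Q^n$, that
minimizes $\max_i|z_i-\langle u_i,\hat x\rangle|$ up to an additive $1$. Then
$\|x-\Delta(y)\|\le2\zeta+1$, as required.
\end{proof}

\section{The Expected Supremum and Deterministic Errors}
\label{SecDet}

The polynomial factors of Theorem~\ref{ThmMain} come from the averaging of centers in
\eqref{Avg}. Inequality \eqref{Pair} involves no center, so this cost disappears for the
expected supremum.

\begin{thm}\label{ThmDet}
Let $\cK$ be convex, let $e$ be standard Gaussian, and let $\dim Z=n$. Then
\[
c\,\Ror_1\le\omega\le C\log(n+1)\,\Ror_1 .
\]
The ratio $\omega/\Ror_1$ is not bounded by an absolute constant, even when $\cK$ is an
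$\ell_1$-ball and $Z=\ell_\infty^n$.
\end{thm}

\begin{proof}[Proof of the inequalities]
The left one is Lemma~\ref{LemUp}. For the right one, let $H$ be an $(r,d,a)$-prior independent
of $e$ and set $W=\La H/4+e$, so that $I(H;W)\le d/32$. Let $(H',e')$ be a conditionally
independent copy of $(H,e)$ given $W$. Then $e'$ is standard Gaussian, and $e'-e=2\La h$ with
$h=(H-H')/8\in\cS$. By Jensen's inequality and \eqref{Pair},
\[
\bE\big\|QH-\bE[QH|W]\big\|\le\bE\|QH-QH'\|\le8\,\Ror_1 .
\]
Lemma~\ref{LemRefine} yields an $(r-32\Ror_1,\ d/4+8\log a,\ 2a)$-prior.

Now fix $0<r<\omega$, start from Lemma~\ref{LemPrior}, and repeat this step
$j=\lceil\log_4n\rceil$ times. The second parameter is then at most $C\log(n+1)$, so
\eqref{TwoPt} gives $3r/4-32j\Ror_1\le C\sqrt{\log(n+1)}\,\Rse_1$. We conclude using
$\Rse_1\le\Ror_1$.
\end{proof}

The last assertion rests on a nonconvex error set whose differences obey a parity constraint.
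It is in the spirit of Talagrand's observation \cite{Tal} that two summands do not suffice in
his convexity problem, for which see also \cite{HST}.

\begin{proof}[Proof of unboundedness]
Fix an integer $D\ge2$, and integers $d_1,\dots,d_D$ to be chosen. Consider the tree whose
nodes of depth $k$ are the sequences $(s_1,\dots,s_k)$ with $s_j\in\{\pm1\}^{d_j}$. Let $\cK$
be the unit ball of $\ell_1$ over the leaves, and let $\pi_v(f)$ be the sum of the entries of
$f$ over the leaves descending from a node $v$. Each node $v$ of depth $k-1$ has its own block
of $d_k$ observations, and the target has one entry per leaf $b$:
\[
(\La f)_v=\sum_{s\in\{\pm1\}^{d_k}}\pi_{(v,s)}(f)\,s,
\qquad
(Qf)_b=\sum_{k=1}^D\pi_{b_k}(f).
\]
Here $b_k$ is the ancestor of $b$ at depth $k$, and $Z$ carries the supremum norm. Note that
$\|Qf\|\le D$ on $\cK$, with equality at each standard basis vector $\delta_b$.

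Form a random leaf $L$ by descending from the root, at each node following the signs of $e$ on
its block. Then $\bE[e|L]=\sqrt{2/\pi}\,\La\delta_L$. For an admissible $\cE$, Jensen's
inequality and \eqref{Gauge} provide a leaf $b$ with $|\La\delta_b|_\cE\le C$. Hence
$\omega\ge cD$.

To bound $\Ror_1$, let $\cA$ be the closed set of those $w\in\bR^m$ such that, on every block
and for every $\theta\in[0,\sqrt{\log D}]$, the average of $\cos(\theta w_i)$ is at least
$1/(2\sqrt D)$. For these $\theta$, we have $\bE\cos(\theta e_i)=\exp(-\theta^2/2)\ge1/\sqrt D$.
The number of nodes of depth $k-1$ depends only on $d_1,\dots,d_{k-1}$. By the uniform law of
large numbers, we can therefore choose $d_1,d_2,\dots$ successively so that
$\bP[e\notin\cA]\le1/D$. Put $\Delta(y)=Q\hat f$, where $\hat f$ is the lexicographically
smallest element of $\cK$ with $y-\La\hat f\in\cA$, and $\hat f=0$ if there is none.

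Suppose that $e\in\cA$, let $f\in\cK$ be arbitrary, and let $y=\La f+e$. Then $h=f-\hat f$
satisfies $\|h\|_1\le2$ and $e'=e+\La h\in\cA$. Fix a leaf $b$, put $t_k=|\pi_{b_k}(h)|$, and
let $\lambda_k$ be the sum of $|\pi_v(h)|$ over the siblings $v$ of $b_k$. The subtrees involved
are disjoint, so $\sum_k\lambda_k\le2$. On the block of $b_{k-1}$, each $e_i'-e_i$ is within
$\lambda_k$ of $\pm t_k$. If $t_k\ge\pi/\sqrt{\log D}$, then $\theta=\pi/t_k$ is an allowed
frequency, and on this block
\[
\cos(\theta e_i)+\cos(\theta e_i')\le\theta\lambda_k .
\]
Averaging over $i$ gives $1/\sqrt D\le\pi\lambda_k/t_k$. Therefore
\[
|(Qh)_b|\le\sum_{k=1}^Dt_k\le\frac{\pi D}{\sqrt{\log D}}+2\pi\sqrt D .
\]
When $e\notin\cA$, the error is at most $2D$. Altogether $\Ror_1\le CD/\sqrt{\log D}$, and so
$\omega/\Ror_1\ge c\sqrt{\log D}$.
\end{proof}

\begin{rk}
Two questions are left open. One is the exact growth of the largest ratio $\omega/\Ror_1$ in
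Theorem~\ref{ThmDet}. The other is the largest ratio $\Ror_1/\Rse_1$ as a function of the number
$m$ of observations. Theorem~\ref{ThmMain} is sharp as a function of $n$, and its extremal model
sets are nonsymmetric and use $m=n+n^2$.
\end{rk}

\end{document}
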